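# A SIMPLE PROOF OF EXACT RECOVERY FOR THE SIMPLE GRAPH MAKER

Claude

*Autonomous unpublished manuscript*

**Abstract:** The simple graph maker of Yin, Song and Zou recovers a Gaussian graphical model without an irrepresentability condition. The existing proof of this fact solves an auxiliary problem on the true support, inverts a block of the sample Hessian, and carries two matrix perturbation bounds through three separate calculations. We give a proof that needs neither the auxiliary problem, nor that inverse, nor the perturbation bounds. Consider the box of symmetric matrices that approximate the true precision matrix with relative error at most one in every entry. A single inequality shows that an affine map sends this box into itself, and that its fixed point is the estimator. This yields the original theorem with the same hypotheses, constants, and probability, and it also gives smaller error bounds under weaker conditions.

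*Key words and phrases:* Adaptive lasso, Dtrace loss, exact recovery, fixed point, Gaussian graphical model, sign consistency.

## 1. Introduction

We consider the recovery of a graph from $n$ independent observations of $N_p(\boldsymbol\mu,\boldsymbol\Sigma^*)$, where $n,p\ge 2$. The edges of the conditional independence graph are the nonzero off-diagonal entries of $\boldsymbol\Theta^*=(\theta^*_{ij})=(\boldsymbol\Sigma^*)^{-1}$ (Lauritzen (1996)). Recovery guarantees for the graphical lasso (Ravikumar et al. (2011)) and the Dtrace estimator (Zhang and Zou (2014)) assume irrepresentability conditions. Yin, Song and Zou (2024) avoided such conditions by combining the Dtrace loss with an adaptive lasso penalty (Zou (2006)). Their main theorem states that the resulting estimator, the simple graph maker (SGM), is with high probability positive definite, has the correct support, and obeys explicit error bounds in three norms.

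Their proof is elementary, but much of it is spent comparing the inverse of a block of the sample Hessian with its population counterpart, and tracking the resulting errors. We give a proof with three features:

1. it uses no auxiliary optimization problem and no perturbation bound for an inverse;
2. one inequality gives the absence of false negatives, the absence of false positives, and the error bound;
3. it loses nothing in the hypotheses, the constants, or the probability.

Section 2 recalls the estimator, describes the idea, and relates it to earlier arguments. Section 3 states the results, and Section 4 concludes. The appendix contains complete proofs, including those of the preliminary bounds.

## 2. Methodology

### 2.1. Notation

For a vector or matrix, $\|\cdot\|_{\max}$ is the largest absolute entry. The sum of the absolute entries is $|\mathbf v|_1$ for a vector and $\|\mathbf A\|_1$ for a matrix. The largest absolute column and row sums are $\|\mathbf A\|_{\ell_1}$ and $\|\mathbf A\|_{\ell_\infty}$, and the Frobenius and spectral norms are $\|\mathbf A\|_F$ and $\|\mathbf A\|_2$. We repeatedly use

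$$
\|\mathbf{AB}\|_{\max}\le\|\mathbf A\|_{\max}\|\mathbf B\|_{\ell_1},\qquad
\|\mathbf{AB}\|_{\max}\le\|\mathbf A\|_{\ell_\infty}\|\mathbf B\|_{\max}. \tag{2.1}
$$

The product $\circ$ and the function $\operatorname{sign}$ act entrywise, with $\operatorname{sign}(0)=0$. The $j$th coordinate vector is $\boldsymbol e_j$.

Let $S=\{(i,j):\theta^*_{ij}\ne0\}$. This set is symmetric and contains the diagonal. Write $s=|S|$, let $d$ be the largest number of nonzero entries in a column of $\boldsymbol\Theta^*$, and let $\mathbf A_S$ be the vector of entries of $\mathbf A$ indexed by $S$.

For symmetric $\mathbf A$, the matrix $\boldsymbol\Gamma(\mathbf A)=(\mathbf A\otimes\mathbf I+\mathbf I\otimes\mathbf A)/2$ represents the linear map

$$
\mathbf B\mapsto\boldsymbol\Gamma(\mathbf A)[\mathbf B]=\tfrac12(\mathbf{AB}+\mathbf{BA}).
$$

Put $\boldsymbol\Gamma^*=\boldsymbol\Gamma(\boldsymbol\Sigma^*)$, which is positive definite and satisfies $\boldsymbol\Gamma^*[\boldsymbol\Theta^*]=\mathbf I$. The results involve the constants

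$$
M=\|\boldsymbol\Theta^*\|_{\ell_1},\quad
\Psi=\min_{(i,j)\in S}|\theta^*_{ij}|,\quad
G=\|(\boldsymbol\Gamma^*_{SS})^{-1}\|_{\ell_\infty},\quad
H=\|\boldsymbol\Gamma^*_{S^cS}(\boldsymbol\Gamma^*_{SS})^{-1}\|_{\ell_\infty},
$$

with $H=0$ if $S^c$ is empty.

### 2.2. The SGM and the box

Let $\hat{\boldsymbol\Sigma}$ be the sample covariance matrix, with divisor $n$ or $n-1$. For $a>0$, the matrix $\tilde{\boldsymbol\Sigma}=\hat{\boldsymbol\Sigma}+a\sqrt{\log p/n}\,\mathbf I$ is positive definite, so the Dtrace loss

$$
L(\boldsymbol\Theta)=\tfrac12\operatorname{tr}(\boldsymbol\Theta^T\tilde{\boldsymbol\Sigma}\boldsymbol\Theta)-\operatorname{tr}(\boldsymbol\Theta)
$$

is strongly convex. The pilot estimator and the SGM are

$$
\hat{\boldsymbol\Theta}_0=(\hat\theta^0_{ij})=\operatorname*{argmin}_{\boldsymbol\Theta}\ L(\boldsymbol\Theta)+\lambda_0\|\boldsymbol\Theta\|_1, \tag{2.2}
$$

$$
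\hat{\boldsymbol\Theta}^{\rm SGM}=\operatorname*{argmin}_{\boldsymbol\Theta=\boldsymbol\Theta^T}\ L(\boldsymbol\Theta)+\lambda_1\|\mathbf W\circ\boldsymbol\Theta\|_1. \tag{2.3}
$$

Here $w_{ii}=0$, and $w_{ij}=(\min\{|\hat\theta^0_{ij}|,|\hat\theta^0_{ji}|\}+u)^{-1}$ for $i\ne j$, where $u=u(n,p)\ge0$. Infinite weights are allowed, with $\infty\cdot0=0$.

Write $\mathbf E=\tilde{\boldsymbol\Sigma}-\boldsymbol\Sigma^*$. On the space of symmetric matrices, the gradient of the loss is

$$
\nabla L(\boldsymbol\Theta)=\boldsymbol\Gamma(\tilde{\boldsymbol\Sigma})[\boldsymbol\Theta]-\mathbf I
=\boldsymbol\Gamma^*[\boldsymbol\Theta-\boldsymbol\Theta^*]+\boldsymbol\Gamma(\mathbf E)[\boldsymbol\Theta]. \tag{2.4}
$$

The data enter only through the last term. By (2.1), this term is controlled as soon as the column sums of $\boldsymbol\Theta$ are bounded. We therefore look for the estimator in the box

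$$
\mathcal B=\{\boldsymbol\Theta=\boldsymbol\Theta^T:\ |\theta_{ij}-\theta^*_{ij}|\le|\theta^*_{ij}|\ \text{ for all } i,j\}. \tag{2.5}
$$

Every member of $\mathcal B$ vanishes on $S^c$ and satisfies $\|\boldsymbol\Theta\|_{\ell_1}\le2M$. Moreover, no entry changes sign on $\mathcal B$, so the penalty is linear there. Thus the noise and the gradient of the penalty can be bounded together, before anything is known about the error of the estimator.

### 2.3. Comparison with related proofs

The only earlier proof of the theorem that we know is that of Yin, Song and Zou (2024). Like Zhang and Zou (2014), they use the primal-dual witness method (Wainwright (2009)). They minimize the objective in (2.3) over matrices supported on $S$ and, with $\tilde{\boldsymbol\Gamma}=\boldsymbol\Gamma(\tilde{\boldsymbol\Sigma})$, bound

$$
\|(\tilde{\boldsymbol\Gamma}_{SS})^{-1}-(\boldsymbol\Gamma^*_{SS})^{-1}\|_{\ell_\infty}
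\quad\text{and}\quad
\|\tilde{\boldsymbol\Gamma}_{S^cS}(\tilde{\boldsymbol\Gamma}_{SS})^{-1}-\boldsymbol\Gamma^*_{S^cS}(\boldsymbol\Gamma^*_{SS})^{-1}\|_{\ell_\infty}.
$$

These bounds feed separate calculations for the smallest entry on $S$, the gradient on $S^c$, and the estimation error. We also construct a candidate and verify its optimality. However, the two bounds and three calculations are replaced by the one-line inequality (A.3), multiplied once by $G$ and once by $1+H$.

Locating an estimator as the fixed point of a map built from the population Hessian is an idea we take from Ravikumar et al. (2011, Lemma 6). They apply Brouwer's theorem to the support-restricted graphical lasso, on a max-norm ball whose radius must be balanced against a Taylor remainder. Our contribution is to use the box (2.5) instead, so that there is no radius to choose and no error term to absorb. Our map is affine, so a fixed point comes from the short averaging argument behind the Markov–Kakutani theorem (Kakutani (1938)). Prescribing the signs of the candidate is familiar from lasso regression (Zhao and Yu (2006)).

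We claim no new idea for the preliminary bounds. The concentration inequality is standard. The pilot (2.2) is the estimator of Liu and Luo (2015) before symmetrization, for which Wu, Wang and Liu (2021) obtained max-norm bounds without irrepresentability. Our proof of Theorem 1 condenses that of Yin, Song and Zou (2024), whose last step parallels the analysis of Cai, Liu and Luo (2011).

## 3. Theory

Randomness enters only through the following inequality.

**Proposition 1.** *Let $\sigma=\|\boldsymbol\Sigma^*\|_{\max}$. There is a constant $c_0>0$, for example $c_0=1/(16\sigma^2)$, such that for $0<\epsilon\le\sigma$,*

$$
\mathrm P(\|\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma^*\|_{\max}>\epsilon)\le p^2\exp(-c_0n\epsilon^2).
$$

The next result is deterministic. It is used to separate the weights on $S$ from those on $S^c$.

**Theorem 1.** *If $\lambda_0>0$ and $\|\mathbf E\|_{\max}\le\lambda_0/(2M)$, then $\|\hat{\boldsymbol\Theta}_0-\boldsymbol\Theta^*\|_{\max}\le5M\lambda_0/2$.*

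We now state the main theorem, which is Theorem 2 of Yin, Song and Zou (2024) with the recovery of signs made explicit. Abbreviate

$$
K=2H+1+dG\Psi(1+H),\qquad m=\min\{\sqrt s,d\},\qquad R=2\Big(\frac2\Psi+dG\Big)G\lambda_1.
$$

**Theorem 2.** *Suppose that $0\le u<\Psi/(2K)$ and*

$$
0<\lambda_0\le\frac1{5M}\Big(\frac\Psi K-2u\Big),\qquad
0<\lambda_1<\min\Big\{\frac1{2dG},\ \frac{\Psi^2}{2G(2+dG\Psi)},\ \frac{\lambda_{\min}(\boldsymbol\Theta^*)}{2m(2/\Psi+dG)G}\Big\}.
$$

*Put $\epsilon=\min\{\lambda_0/(4M),\lambda_1/2\}$, and let $0<a\le\epsilon\sqrt{n/\log p}$. Outside an event of probability at most $p^2\exp(-c_0n\epsilon^2)$, the matrix $\hat{\boldsymbol\Theta}^{\rm SGM}$ is positive definite, has support $S$ and the same signs as $\boldsymbol\Theta^*$, and satisfies*

$$
\|\hat{\boldsymbol\Theta}^{\rm SGM}-\boldsymbol\Theta^*\|_{\max}<R,\qquad
\|\hat{\boldsymbol\Theta}^{\rm SGM}-\boldsymbol\Theta^*\|_F<\sqrt s\,R,\qquad
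\|\hat{\boldsymbol\Theta}^{\rm SGM}-\boldsymbol\Theta^*\|_2<mR.
$$

**Remark 1.** We prove the conclusions deterministically on the event $\|\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma^*\|_{\max}\le\epsilon$, which is also the event used in the original proof. Hence $c_0$ may be any constant for which the inequality in Proposition 1 holds at this $\epsilon$. The same applies to non-Gaussian data satisfying that inequality.

**Remark 2.** The proof gives more. Let $\kappa=2(1/\Psi+M)$. The conditions on $u$, $\lambda_0$, and $\lambda_1$ may be replaced by the weaker pair

$$
G\kappa\lambda_1<\Psi,\qquad \frac52M\lambda_0+u\le\frac1{(1+H)\kappa}.
$$

The signs are then recovered, and the three errors are at most $r$, $\sqrt s\,r$, and $mr$, where $r=G\kappa\lambda_1<R$. Positive definiteness follows if $mr<\lambda_{\min}(\boldsymbol\Theta^*)$.

The gain can be unbounded. Take a star graph with $\theta^*_{ii}=1$ and $\theta^*_{1j}=\theta^*_{j1}=1/(2\sqrt d)$ for $2\le j\le d$. Then $\kappa\le5\sqrt d+2$ and $G\ge1$, so $r/R=O(d^{-1/2})$.

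## 4. Conclusion

We have proved the recovery theorem for the SGM by working on the box of matrices whose entrywise relative error is at most one. This box fixes the support, makes the penalty linear, and bounds the noise in the gradient. The population constants $G$ and $H$ can then be used directly, without estimating their sample versions.

## Appendix

### A.1. Proofs of the theorems

**Proof of Theorem 1.** Let $\boldsymbol\theta$ and $\boldsymbol\theta^*$ be the $j$th columns of $\hat{\boldsymbol\Theta}_0$ and $\boldsymbol\Theta^*$, and put $\boldsymbol\delta=\boldsymbol\theta-\boldsymbol\theta^*$. Optimality in (2.2) gives $\tilde{\boldsymbol\Sigma}\boldsymbol\theta+\lambda_0\mathbf z=\boldsymbol e_j=\boldsymbol\Sigma^*\boldsymbol\theta^*$, where $\|\mathbf z\|_{\max}\le1$ and $\mathbf z^T\boldsymbol\theta=|\boldsymbol\theta|_1$. Write this equation in two ways:

$$
\tilde{\boldsymbol\Sigma}\boldsymbol\delta=-\lambda_0\mathbf z-\mathbf E\boldsymbol\theta^*,\qquad
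\boldsymbol\delta=-\boldsymbol\Theta^*(\lambda_0\mathbf z+\mathbf E\boldsymbol\theta).
$$

Since $\|\mathbf E\boldsymbol\theta^*\|_{\max}\le\lambda_0/2$, the first gives

$$
0\le\boldsymbol\delta^T\tilde{\boldsymbol\Sigma}\boldsymbol\delta\le\lambda_0(M-|\boldsymbol\theta|_1)+\frac{\lambda_0}2(M+|\boldsymbol\theta|_1),
$$

so $|\boldsymbol\theta|_1\le3M$. The second then gives $\|\boldsymbol\delta\|_{\max}\le M(\lambda_0+3\lambda_0/2)$. $\square$

**Proof of Theorem 2.** *The weights.* Let $\kappa=2(1/\Psi+M)$. Since $\boldsymbol\Theta^*_S=(\boldsymbol\Gamma^*_{SS})^{-1}\mathbf I_S$, we have $\|\boldsymbol\Theta^*\|_{\max}\le G$, and so $M\le dG$. The hypotheses therefore give

$$
G\kappa\lambda_1<R<\Psi,\qquad
\frac52M\lambda_0+u\le\frac{\Psi}{2K}\le\frac1{(1+H)\kappa}<\frac\Psi2. \tag{A.1}
$$

Proposition 1 applies at $\epsilon$, because $\lambda_0<\Psi/(5M)\le1/5$ and $1=\|\boldsymbol\Sigma^*\boldsymbol\Theta^*\|_{\max}\le\sigma M$ give $\epsilon<\sigma$. So we may assume $\|\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma^*\|_{\max}\le\epsilon$. Then $\|\mathbf E\|_{\max}\le2\epsilon=\min\{\lambda_0/(2M),\lambda_1\}$, and Theorem 1 and (A.1) yield

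$$
w_{ij}\le\frac2\Psi\ \text{ on }S,\qquad w_{ij}\ge(1+H)\kappa\ \text{ on }S^c. \tag{A.2}
$$

*The fixed point.* For $\boldsymbol\Theta$ in the box $\mathcal B$ of (2.5), define the symmetric matrix

$$
\mathbf F(\boldsymbol\Theta)=\boldsymbol\Gamma(\mathbf E)[\boldsymbol\Theta]+\lambda_1\mathbf W\circ\operatorname{sign}(\boldsymbol\Theta^*).
$$

By (2.1), (A.2), and $\|\boldsymbol\Theta\|_{\ell_1}\le2M$,

$$
\|\mathbf F(\boldsymbol\Theta)\|_{\max}\le2M\lambda_1+\frac{2\lambda_1}\Psi=\kappa\lambda_1. \tag{A.3}
$$

Define the affine map $T(\boldsymbol\Theta)=\boldsymbol\Theta^*+\boldsymbol\Delta$, where

$$
\boldsymbol\Delta_S=-(\boldsymbol\Gamma^*_{SS})^{-1}\mathbf F(\boldsymbol\Theta)_S,\qquad\boldsymbol\Delta_{S^c}=\mathbf 0. \tag{A.4}
$$

The matrix $\boldsymbol\Delta$ is symmetric, because $S$ is symmetric and $\boldsymbol\Gamma^*[\cdot]$ commutes with transposition. By (A.3) and (A.1),

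$$
\|\boldsymbol\Delta\|_{\max}\le G\kappa\lambda_1<\Psi. \tag{A.5}
$$

Thus $T$ maps the compact convex set $\mathcal B$ into itself. The averages $\mathbf A_k=k^{-1}\sum_{l=0}^{k-1}T^l(\boldsymbol\Theta^*)$ lie in $\mathcal B$ and satisfy $T(\mathbf A_k)-\mathbf A_k=(T^k(\boldsymbol\Theta^*)-\boldsymbol\Theta^*)/k\to\mathbf 0$. Any limit point $\bar{\boldsymbol\Theta}$ of these averages is therefore a fixed point of $T$. From now on, let $\boldsymbol\Delta=\bar{\boldsymbol\Theta}-\boldsymbol\Theta^*$. By (A.4) and (A.5), $\operatorname{sign}(\bar{\boldsymbol\Theta})=\operatorname{sign}(\boldsymbol\Theta^*)$.

*Optimality.* By (2.4),

$$
\nabla L(\bar{\boldsymbol\Theta})+\lambda_1\mathbf W\circ\operatorname{sign}(\bar{\boldsymbol\Theta})=\boldsymbol\Gamma^*[\boldsymbol\Delta]+\mathbf F(\bar{\boldsymbol\Theta}).
$$

By (A.4), the right side vanishes on $S$, and on $S^c$ it equals

$$
\mathbf F(\bar{\boldsymbol\Theta})_{S^c}-\boldsymbol\Gamma^*_{S^cS}(\boldsymbol\Gamma^*_{SS})^{-1}\mathbf F(\bar{\boldsymbol\Theta})_S.
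$$

By (A.3) and (A.2), the $(i,j)$ entry of this vector is at most $(1+H)\kappa\lambda_1\le\lambda_1w_{ij}$ in absolute value. Hence $-\nabla L(\bar{\boldsymbol\Theta})$ is a subgradient of the penalty in (2.3) at $\bar{\boldsymbol\Theta}$. The objective is strictly convex, so $\hat{\boldsymbol\Theta}^{\rm SGM}=\bar{\boldsymbol\Theta}$.

Finally, $\|\boldsymbol\Delta\|_{\max}<R$ by (A.5) and (A.1). Since $\boldsymbol\Delta$ is symmetric and supported on $S$, we have $\|\boldsymbol\Delta\|_F<\sqrt s\,R$ and $\|\boldsymbol\Delta\|_2\le\min\{\|\boldsymbol\Delta\|_F,\|\boldsymbol\Delta\|_{\ell_1}\}<mR$. The last condition on $\lambda_1$ says that $mR<\lambda_{\min}(\boldsymbol\Theta^*)$, so $\hat{\boldsymbol\Theta}^{\rm SGM}$ is positive definite. $\square$

### A.2. The concentration inequality

**Proof of Proposition 1.** Put $t=\epsilon/\sigma\le1$, and consider the $p^2$ vectors $\boldsymbol e_i$ and $\boldsymbol e_i\pm\boldsymbol e_j$ with $i<j$. Suppose each such vector $\mathbf v$ satisfies

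$$
|\mathbf v^T(\hat{\boldsymbol\Sigma}-\boldsymbol\Sigma^*)\mathbf v|\le t\,\mathbf v^T\boldsymbol\Sigma^*\mathbf v. \tag{A.6}
$$

Then polarization gives $|\hat\Sigma_{ij}-\Sigma^*_{ij}|\le t(\Sigma^*_{ii}+\Sigma^*_{jj})/2\le\epsilon$ for all $i,j$.

Let $\nu\in\{n-1,n\}$ be the divisor in $\hat{\boldsymbol\Sigma}$. The variable $Y=\nu\,\mathbf v^T\hat{\boldsymbol\Sigma}\mathbf v/\mathbf v^T\boldsymbol\Sigma^*\mathbf v$ is $\chi^2_{n-1}$, and the failure of (A.6) implies $|Y-(n-1)|>nt-1$. For $|x|\le1/4$,

$$
\log\mathbb E\,e^{x(Y-n+1)}=(n-1)\{-x-\tfrac12\log(1-2x)\}\le2nx^2.
$$

Markov's inequality with $x=\pm t/4$ shows that (A.6) fails with probability at most $2e^{t/4-nt^2/8}\le4e^{-nt^2/8}$. By the union bound and $p\ge2$, the probability $q$ in the proposition is at most $p^4e^{-nt^2/8}$. Hence $q\le\sqrt q\le p^2e^{-nt^2/16}$. $\square$
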